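\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\allowdisplaybreaks

\begin{document}

\title{Exact Asymptotics and a Limit Law for Misinformation in Fully Connected Timely Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully connected network of $n$ nodes that track a changing source by age-based gossip. Each gossip transmission is corrupted with probability $p$, and a true copy of a version displaces a false one. Kaswan and Ulukus expressed the expected fraction $F$ of truthful nodes through a recursion with $\Theta(n^2)$ unknowns. We give explicit formulas for $F$ whose relative error vanishes as $n\to\infty$, uniformly over all positive rates and all $p$ bounded away from $1$. For fixed $p\in(0,1)$ and fixed rates, we obtain the exact asymptotics of $F$, which change at an explicit critical gossip rate. For fixed $p\in(0,1)$ and fixed source rates, the gossip rate that maximizes expected misinformation converges to the unique root of an explicit equation. We also prove, for fixed $p\in(0,1)$ and fixed rates, that the number of truthful nodes divided by $n^{1-p}$ has a limit law on $(0,\infty)$. Thus, gossip above the critical rate raises the order of the mean number of truthful nodes, but not the order of their typical number.
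\end{abstract}

\section{Introduction}

In this work, we determine how much truth remains in a large gossip network whose packets can mutate. The model is that of Kaswan and Ulukus \cite{KU}. A source creates new versions of its information at rate $\lambda_e$ and transmits to a uniformly chosen one of $n$ nodes at rate $\lambda_s$. Each node transmits to a uniformly chosen other node at rate $\lambda$. Packets from the source are true, whereas a packet sent between nodes turns false with probability $p$. A receiver prefers the newer version and, within one version, a true copy. We are interested in the steady-state number $S_n$ of nodes holding a true packet, and in $F=\E[S_n]/n$.

The freshness of information in such networks has been studied extensively since \cite{Yates}; see the survey \cite{survey}. Work on accuracy includes networks with an unreliable source \cite{reliable} and networks that track a Markov source \cite{Tekez}. These papers use stochastic hybrid systems (SHS), which yield recursions over sets of nodes.

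The works closest to ours are \cite{KU,MM,MSU}. In \cite{KU}, $F$ is computed from a two-index SHS recursion. Extreme parameter values and numerical experiments are then used to observe that moderate gossip rates produce the most misinformation. (See also the later journal article \cite{KUjournal}; our comparison is with the text of \cite{KU}.) Maranzatto and Michelen \cite{MM} identify the age at a node with a first passage time by reversing time. Maranzatto, Srivastava and Ulukus \cite{MSU} apply this idea to a simpler model in which a true copy cannot correct a false one, and state a truthful fraction of $(1-p)^{\Theta(\log n)}$ for the fully connected network. They leave a first passage analysis of the model of \cite{KU} open, and suggest that a proportion of its nodes stays truthful if the source is slow enough. To our knowledge, the published literature does not determine even the exponent of $F$ in this model.

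Our first result, Theorem~\ref{thm:mean}, solves the recursion of \cite{KU} up to a factor $1+o(1)$, uniformly in all three rates and in $p\le p_0<1$. Now let $p\in(0,1)$ and the rates be fixed, and put
\begin{equation}\label{eq:lc}
q=1-p,\qquad \lambda_c=\min\{\lambda_s,\lambda_e\}/q .
\end{equation}
The theorem then gives, with an explicit constant,
\[
F\sim \mathrm{const}\cdot(\log n)^{r-1}\,n^{-p\min\{1,\lambda_c/\lambda\}},
\]
where $r$ is the number of entries of $(q\lambda,\lambda_s,\lambda_e)$ equal to their minimum (Corollary~\ref{cor:phase}). In particular, no fixed choice of rates keeps a positive proportion of nodes truthful. The uniformity also lets us minimize over all $\lambda>0$. This makes the observation of \cite{KU} quantitative, by locating the worst gossip rate and the value of $F$ there (Corollary~\ref{cor:worst}). Our second result, Theorem~\ref{thm:law}, goes beyond the expectation and finds the limit law of $S_n/n^{q}$ for fixed parameters.

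We use the time reversal of \cite{MM} and two other known ideas. One is that spreading on the complete graph follows a randomly shifted logistic curve \cite{Janson,BR}. The other is the Yule process with mutations, as used for percolation on random recursive trees \cite{BB}. Since $F$ can be polynomially small, we need these approximations with a relative error, and we prove the required estimates below.

\section{System Model and Percolation Characterization}\label{sec:model}

Let $n\ge2$, $0\le p<1$ and $\lambda,\lambda_s,\lambda_e>0$. All events are driven by independent Poisson processes. The source changes version at rate $\lambda_e$ and sends a true copy of its current version to each node at rate $\lambda_s/n$. Each ordered pair of distinct nodes carries transmissions at rate $\lambda/(n-1)$. Such a transmission carries the version of the sender. With probability $q=1-p$ it is \emph{honest} and preserves the accuracy of the sender's packet; otherwise it delivers a false copy. The receiver takes the packet if it is newer than the stored one, or if it is a true copy of the stored version.

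Unless stated otherwise, we measure time in units of $1/\nu$, where $\nu=\lambda n/(n-1)$, so that every gossip link has rate $1/n$. We write
\begin{equation}\label{eq:par}
s=\frac{\lambda_s}{\nu},\qquad \mu=\frac{\lambda_e}{\nu},\qquad \sigma=\frac sn,\qquad a=\frac sq,\qquad b=\frac\mu q .
\end{equation}
The symbols $s_0,\mu_0,a_0,b_0$ denote the same quantities with $\lambda$ in place of $\nu$. The auxiliary variables
\begin{equation}\label{eq:aux}
\xi\sim\mathrm{Exp}(1),\qquad D\sim\mathrm{Exp}(\mu),\qquad B\sim\mathrm{Beta}(b,a+1),\qquad G\sim\mathrm{Gamma}(s)
\end{equation}
are independent of each other and of everything else. Here $D$ has mean $1/\mu$, and gamma variables have unit scale.

Run the clocks on all of $\R$ and observe node $1$ at time $0$. A \emph{path} is a chain of transmissions at increasing negative times, accepted or not, from the source to node $1$. It is honest if all its gossip transmissions are honest. Let $-\tau$ and $-\tilde\tau$ be the latest starting times of a path and of an honest path, so that $\tau\le\tilde\tau$.

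Let $N_t$ count the nodes from which a chain of gossip transmissions in $(-t,0]$ leads to node $1$, including node $1$ itself. Let $K_t$ count those with an honest chain, and put $N_t=K_t=0$ for $t<0$. From $(K_0,N_0)=(1,1)$, the pair is a Markov chain with transitions
\begin{equation}\label{eq:chain}
(K,N)\to
\begin{cases}
(K+1,N+1) & \text{at rate } qK(n-N)/n,\\
(K,N+1) & \text{at rate } (N-qK)(n-N)/n,\\
(K+1,N) & \text{at rate } qK(N-K)/n.
\end{cases}
\end{equation}
These are the gossip coefficients of the balance equation for $t_{k,m}$ in \cite{KU}, with $(k,m)=(K,N-K)$.

Put $U(t)=\exp(\frac1n\int_{-\infty}^tN_r\,dr)$. For functions $f>0$ and $g\ge0$ on $\R$, define
\begin{equation}\label{eq:J}
\J(f,g)=\mu\,\E_D\int_{\R}f(t)^{-s}\Big(1-e^{-s\int_t^{t+D}g}\Big)\,dt .
\end{equation}

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
F=\E\big[e^{-\mu(\tilde\tau-\tau)}\big]=\mu\int_\R\PP(\tau>t,\ \tilde\tau\le t+D)\,dt=\E[\J(U,K/n)].
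\end{equation}
\end{lemma}

\begin{proof}
Start the network sufficiently far in the past. Stored versions never decrease along a path, and every stored packet came along a path. Hence node $1$ holds the version $v$ that was current at time $-\tau$. If its copy is true, that copy came along an honest path starting during version $v$.

Conversely, suppose that such an honest path exists. The stored versions along it begin and end at $v$, so they all equal $v$. A true copy is therefore passed on at each hop and is not overwritten between hops. Thus node $1$ is truthful exactly when the source does not change version in $(-\tilde\tau,-\tau)$. This description does not depend on the initial state, so it defines the steady state. The version changes are independent of $(\tau,\tilde\tau)$, which gives the first equality.

The second equality follows from $e^{-\mu x}=\mu\E[(D-x)^+]$ for $x\ge0$. For the third, condition on the gossip clocks. At time $-r$, source transmissions that start a path occur at rate $\sigma N_r$, and those that start an honest path occur at rate $\sigma K_r$. The event in \eqref{eq:dual} says that there is none of the former with $r\le t$ and at least one of the latter with $t<r\le t+D$.
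\end{proof}

The functional $\J$ decreases in $f$, increases in $g$, and is invariant under a common time shift of $f$ and $g$. The function $1-e^{-x}$ is concave and $1$-Lipschitz on $[0,\infty)$, and $\mu\E[D]=1$. Therefore
\begin{equation}\label{eq:prop}
\J(f,cg)\le c\,\J(f,g)\quad(c\ge1),\qquad
|\J(f,g)-\J(f,\tilde g)|\le s\|g-\tilde g\|_1\quad(f\ge1).
\end{equation}

Next, we compare \eqref{eq:chain} with a branching process. A Yule process $\mathcal Y$ jumps from $k$ to $k+1$ at rate $k$. If $\mathcal Y(0)=m$, then $e^{-t}\mathcal Y(t)$ is a martingale that converges, almost surely and in every $L^r$ with $r<\infty$, to a $\mathrm{Gamma}(m)$ variable $\Gamma_m$ \cite{AN}. Doob's inequality gives the following facts.
\begin{itemize}
\item[(Y1)] $\sup_te^{-t}\mathcal Y(t)$ has all moments, and $\E\sup_t(e^{-t}\mathcal Y(t)/m-1)^2\le4/m$.
\item[(Y2)] If $m=2$, then $\sup_te^t/\mathcal Y(t)\in L^r$ for $1<r<2$.
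\end{itemize}
For (Y2), note that $e^t/\mathcal Y(t)$ is at most the conditional expectation of $1/\Gamma_2$ given the past at time $t$, and that $1/\Gamma_2\in L^r$.

Consider a Yule population with one honest ancestor. A child of an honest individual is honest with probability $q$, and all other children are dishonest. Let $N_t^*$ be the total size and $K_t^*$ the honest size. Since $K^*$ is a Yule process run at speed $q$, both
\begin{equation}\label{eq:W}
W=\lim_{t\to\infty}e^{-t}N_t^*\qquad\text{and}\qquad\tilde W=\lim_{t\to\infty}e^{-qt}K_t^*
\end{equation}
are $\mathrm{Exp}(1)$. The ratio $Z=\tilde W/W^q=\lim K_t^*/(N_t^*)^q$ depends only on the jump chain. The $k$th holding time has rate $k$ regardless of that chain, so $Z$ is independent of $W$. It follows that
\begin{equation}\label{eq:Z}
Z\xi^q\sim\mathrm{Exp}(1),\qquad \E[Z]=\frac1{\Gamma(1+q)}\ge1,\qquad \E[Z^2]=\frac2{\Gamma(1+2q)}\le3 .
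\end{equation}
The rates of $(K^*,N^*)$ differ from those in \eqref{eq:chain} by at most $2N^2/n$ in total, and $\E[(N_t^*)^2]\le2e^{2t}$. We may therefore couple the two chains so that
\begin{equation}\label{eq:couple}
\PP\big((K_t,N_t)\ne(K_t^*,N_t^*)\text{ for some }t\in[0,t_0]\big)\le2e^{2t_0}/n .
\end{equation}

For later times we use an exact time change. Put $\tilde U(t)=\exp(\frac qn\int_{-\infty}^tK_r\,dr)$ and, for $t\ge0$,
\[
M_t=N_te^{-t}U(t),\qquad \tilde M_t=K_te^{-qt}\tilde U(t).
\]
By \eqref{eq:chain}, $N$ jumps at rate $N(1-N/n)$. In the clock $\int_0^t(1-N_r/n)\,dr=t-\log U(t)$, it is thus a Yule process stopped at $n$. The same holds for $K$ in the clock $qt-\log\tilde U(t)$. Hence $M$ and $\tilde M$ are time-changed Yule martingales, and (Y1) and (Y2) apply to them from any stopping time onward. Differentiating $U$ and $\tilde U$ gives, for $t\ge0$,
\begin{equation}\label{eq:exact}
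U(t)=1+\frac1n\int_0^tM_re^r\,dr,\qquad
\frac{K_t}n=\frac{\tilde M_te^{qt}/n}{1+\frac qn\int_0^t\tilde M_re^{qr}\,dr}.
\end{equation}

\section{Expected Fraction and Limit Law Derivations}

\subsection{The Expected Fraction of Truthful Nodes}

We first evaluate $\J$ on logistic curves. Let $\ell(x)=x/(1+x)$ and $\phi(\epsilon)=\J(1+e^t,\ell(\epsilon e^{qt}))$. A time shift shows that, for $w,\tilde w>0$,
\begin{equation}\label{eq:shift}
\J\big(1+we^t/n,\ \ell(\tilde we^{qt}/n)\big)=\phi\big(n^{-p}\tilde w/w^q\big).
\end{equation}

\begin{lemma}\label{lem:phi}
For $\epsilon>0$,
\begin{equation}\label{eq:phi}
\phi(\epsilon)=\frac{ab}{a+b}\,\E\log\Big(1+\frac{\epsilon\,\xi^q}{BG^q}\Big).
\end{equation}
For $c>0$, the ratio $\phi(c\epsilon)/\phi(\epsilon)$ lies between $1$ and $c$. If $s\le n$, then
\begin{equation}\label{eq:low}
\phi(n^{-p})\ge\frac{s(1+s)^{-q}n^{-p}}{4e^2}.
\end{equation}
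\end{lemma}

\begin{proof}
Put $x=\epsilon e^{qt}$. Then $\exp(-s\int_t^{t+D}\ell(\epsilon e^{qr})\,dr)=V^a$, where $V=(1+x)/(1+xe^{qD})$. For $0<v<1$ we have $\PP(V\le v)=(xv/(1+x-v))^b$. Substituting $y=1-v$ in $1-\E[V^a]=\int_0^1av^{a-1}\PP(V\le v)\,dv$ gives
\[
1-\E[V^a]=a\int_0^1(1-y)^{a+b-1}(1+y/x)^{-b}\,dy=\frac a{a+b}\,\E[\ell(x/B)].
\]
For the last step we use Euler's integral \cite[\S15.6]{DLMF}: if $X\sim\mathrm{Beta}(\beta,\gamma-\beta)$ and $z<1$, then $\E[(1-zX)^{-\alpha}]={}_2F_1(\alpha,\beta;\gamma;z)$. This function is symmetric in $\alpha,\beta$, so both sides equal $\frac a{a+b}\,{}_2F_1(1,b;a+b+1;-1/x)$.

Since $(1+e^t)^{-s}=\E[e^{-Ge^t}]$, we obtain
\[
\phi(\epsilon)=\frac{\mu a}{a+b}\,\E\int_\R e^{-Ge^t}\,\frac1q\,\frac d{dt}\log\Big(1+\frac{\epsilon e^{qt}}B\Big)\,dt .
\]
Integration by parts and the substitution $y=Ge^t$ give \eqref{eq:phi}. In particular, $\phi$ is finite, increasing and concave, with $\phi(0)=0$. This proves the claim about ratios.

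For \eqref{eq:low}, let $t_*=-\log(1+s)$ and let $g$ be the restriction of $\ell(n^{-p}e^{qt})$ to $[t_*-1,t_*]$. With $\omega=s(1+s)^{-q}n^{-p}\le1$, we have $\omega/(2e)\le s\int g\le\omega$. Also $(1+e^t)^{-s}\ge1/e$ for $t\le t_*$, and $1-e^{-y}\ge y/2$ on $[0,1]$. Thus $\phi(n^{-p})\ge\J(1+e^t,g)\ge\frac s{2e}\int g$.
\end{proof}

We now define the two expressions that approximate $F$:
\begin{align}
\Phi&=\frac{ab}{a+b}\,\E\log\Big(1+\frac{\xi}{n^pBG^q}\Big),\label{eq:Phi}\\
\Psi&=b\,\E\log\Big(1+\frac{\sigma^p(1+\sigma)^q}{\sigma+q}\big(e^{(\sigma+q)D}-1\big)\Big)-\frac\sigma q .\label{eq:Psi}
\end{align}
The second is needed only when gossip is so slow that direct transmissions from the source are a substantial part of what a node receives.

\begin{theorem}\label{thm:mean}
Fix $p_0\in[0,1)$. Let $\hat F=\Phi$ if $\sigma\le(\log n)^{-1/2}$, and $\hat F=\Psi$ otherwise. Then
\[
\lim_{n\to\infty}\ \sup_{0\le p\le p_0}\ \sup_{\lambda,\lambda_s,\lambda_e>0}\ \big|F/\hat F-1\big|=0 .
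\]
\end{theorem}

\begin{proof}
It suffices to treat an arbitrary sequence of parameters in each of the two ranges. Steps 1--3 treat $\sigma\le(\log n)^{-1/2}$, and Step 4 treats the other range.

\emph{Step 1: normalization.} Put
\[
R=\frac{\J(U,K/n)}{\phi(n^{-p})},\qquad R^*=\frac{\phi(n^{-p}Z)}{\phi(n^{-p})}.
\]
By \eqref{eq:Z} and \eqref{eq:phi}, $\E[\phi(n^{-p}Z)]=\Phi$. Hence $F/\Phi=\E[R]/\E[R^*]$ by Lemma~\ref{lem:dual}. The variable $R^*$ lies between $1$ and $Z$, so it is bounded in $L^2$. The Paley--Zygmund inequality and \eqref{eq:Z} give $\PP(Z\ge1/2)\ge1/12$, and so
\begin{equation}\label{eq:Philow}
\Phi/\phi(n^{-p})=\E[R^*]\ge1/24 .
\end{equation}
It is therefore enough to show that $R-R^*\to0$ in probability and that $R$ is uniformly integrable.

Let $\delta=((1+s)/n)^q$, which tends to zero because $q\ge1-p_0$. For large $n$, \eqref{eq:low} gives
\begin{equation}\label{eq:delta}
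(1+s)/n\le\delta,\qquad \sigma\le4e^2\delta\,\phi(n^{-p}).
\end{equation}

\emph{Step 2: convergence in probability.} Take $t_0=\frac14\log(1/\delta)$. Then $qt_0\to\infty$ and $(1+s)e^{2t_0}/n\le\delta^{1/2}$. The variables $\log U(t_0)$ and $\log\tilde U(t_0)$ are nonnegative and have mean at most $e^{t_0}/n$. Together with \eqref{eq:couple}, this shows that $M_{t_0}/W\to1$, $\tilde M_{t_0}/\tilde W\to1$ and $N_{t_0}\ge K_{t_0}\to\infty$ in probability.

Fix $\eta>0$. By (Y1), applied at times $t_0$ and $0$, the following event has probability tending to one:
\[
\frac{M_t}W,\ \frac{\tilde M_t}{\tilde W}\in[e^{-\eta},e^\eta]\ \text{ for all }t\ge t_0,\qquad
W,\ \tilde W,\ \sup_tM_t,\ \sup_t\tilde M_t\le e^{t_0}.
\]
On this event, \eqref{eq:exact} gives, for every $t\in\R$,
\[
1+\frac{e^{-\eta}We^t}n-\frac{e^{2t_0}}n\ \le\ U(t)\ \le\ 1+\frac{e^{\eta}We^t}n+\frac{e^{2t_0}}n .
\]
After raising to the power $-s$, the terms $e^{2t_0}/n$ contribute a factor $1+o(1)$, uniformly in $t$. The same estimate for the denominator in \eqref{eq:exact} shows that, for $t\ge t_0$, $K_t/n$ is within a factor $(1+o(1))e^{2\eta}$ of $\ell(\tilde We^{qt}/n)$.

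For $t<t_0$, both of these functions are at most $e^{t_0+qt}/n$. By \eqref{eq:prop} and \eqref{eq:delta}, replacing one by the other on $(-\infty,t_0)$ changes $\J$ by at most $\sigma e^{2t_0}/q=O(\delta^{1/2})\phi(n^{-p})$. Monotonicity, \eqref{eq:prop}, \eqref{eq:shift} and Lemma~\ref{lem:phi} now give, on the same event and for large $n$,
\[
e^{-4\eta}R^*-o(1)\le R\le e^{4\eta}R^*+o(1).
\]
Since $R^*$ is tight and $\eta$ is arbitrary, $R-R^*\to0$ in probability.

\emph{Step 3: uniform integrability.} Let $t_1$ be the first jump time of $N$ after time $0$. It is exponential with rate $1-1/n$. Put
\[
w=\inf_{t\ge t_1}M_t/M_{t_1}\le1,\qquad \zeta=1+\sup_{t\ge t_1}K_te^{-q(t-t_1)} .
\]
Since $K_{t_1}\le N_{t_1}=2$, (Y1) bounds every moment of $\zeta$, and (Y2) bounds $1/w$ in $L^{7/4}$. These bounds are uniform in all parameters.

From \eqref{eq:exact} and $M_{t_1}\ge e^{-t_1}$ we get $U(t)\ge1+w(e^{t-t_1}-1)/n$ for $t\ge t_1$. This inequality is trivial for $t<t_1$. Using also $K_t\le n$, we obtain
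\[
U(t)\ge\Big(1-\frac1n\Big)\Big(1+\frac{we^{t-t_1}}n\Big)\quad(t\in\R),\qquad
\frac{K_t}n\le\zeta\,\ell\Big(\frac{e^{q(t-t_1)}}n\Big)\quad(t\ge t_1).
\]
The integral of $K/n$ before $t_1$ is $t_1/n$, and $(1-1/n)^{-s}\le4$ for $s\le n$. By \eqref{eq:prop} and \eqref{eq:shift},
\[
\J(U,K/n)\le\sigma t_1+4\zeta\,\phi(n^{-p}w^{-q}).
\]
Hence $R\le4e^2\delta t_1+4\zeta/w$, which is bounded in $L^{3/2}$ by H\"older's inequality. This proves $F/\Phi\to1$.

\emph{Step 4: slow gossip.} Let each individual of the Yule population hear from the source at rate $\sigma$. Let $\tau^*$ be the first time that any individual does so, and $\tilde\tau^*$ the first time that an honest one does. Put $F^*=\E[e^{-\mu(\tilde\tau^*-\tau^*)}]$. Since $\PP(\tilde\tau^*>t)\le e^{-\sigma t}$, the coupling \eqref{eq:couple} with $t_0=\frac14\log n$ gives
\[
|F-F^*|\le2n^{-1/2}+n^{-\sigma/4}.
\]
A node whose latest incoming transmission came from the source is truthful, so
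\begin{equation}\label{eq:triv}
F\ge\sigma/(1+\sigma).
\end{equation}
Thus $F/F^*\to1$ when $\sigma>(\log n)^{-1/2}$. It remains to check that $F^*=\Psi$.

Fix $d>0$. For $t\ge0$, let $u(t)=\PP(\tau^*>t)$, $v(t)=\PP(\tilde\tau^*>t)$ and $g(t)=\PP(\tau^*>t,\tilde\tau^*>t+d)$. Conditioning on the first event at the ancestor gives
\[
u'=u(u-1-\sigma),\qquad v'=v(qv-q-\sigma),\qquad g'=g(qg+pu-1-\sigma),
\]
with $u(0)=v(0)=1$ and $g(0)=v(d)$. The second equation gives $1/v(d)=1+\beta$, where $\beta=\frac\sigma{\sigma+q}(e^{(\sigma+q)d}-1)$. The first shows that $z(t)=\exp\int_0^tu$ equals $(1+\sigma-u(t))/\sigma$, so $z$ increases from $1$ to $1+1/\sigma$. Finally, $(u/g)'=qu\,(u/g-1)$, so $u/g=1+\beta z^q$. Therefore
\begin{align*}
\int_\R\PP(\tau^*>t,\ \tilde\tau^*\le t+d)\,dt
&=\int_0^d(1-v)+\int_0^\infty(u-g)\\
&=\frac{\log(1+\beta)-\sigma d}q+\frac1q\log\frac{1+\beta(1+1/\sigma)^q}{1+\beta}.
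\end{align*}
As in \eqref{eq:dual}, setting $d=D$, taking expectations and multiplying by $\mu$ gives $F^*$. The result is \eqref{eq:Psi}.
\end{proof}

\subsection{The Law of the Number of Truthful Nodes}

We now fix $p\in(0,1)$ and the rates. Let $(x_j)_{j\in\mathbb Z}$ and $(y_k)_{k\in\mathbb Z}$ be independent Poisson processes on $\R$ of rates $s_0=\lambda_s/\lambda$ and $\mu_0=\lambda_e/\lambda$, listed in increasing order. Let $(W_j,\tilde W_j)$ be independent copies of the pair \eqref{eq:W}, independent of both processes. Define
\begin{equation}\label{eq:Xi}
A_k=\sum_{j:\,y_k\le x_j<y_{k+1}}\tilde W_je^{-qx_j},\qquad
Y_k=\sum_{j:\,x_j\ge y_{k+1}}W_je^{-x_j},\qquad
\Xi=\sum_{k\in\mathbb Z}\frac{A_k}{(1+Y_k)^{1+q}} .
\end{equation}
Here $A_k$ measures the honest spread of version $k$, and $Y_k$ measures the spread of the newer versions that overwrite it.

\begin{theorem}\label{thm:law}
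Fix $p\in(0,1)$ and $\lambda,\lambda_s,\lambda_e>0$. Then $0<\Xi<\infty$ almost surely, and $S_n/n^{1-p}$ converges in distribution to $\Xi$ as $n\to\infty$.
\end{theorem}

\begin{proof}
In this proof the time unit is $1/\lambda$, so that each gossip link has rate $1/(n-1)$. Let the source transmit at the times $x_j$, and let version $k$ be current on $[y_k,y_{k+1})$. By stationarity we may observe the network at time $L=\log n$.

We condition on both sequences, and constants may depend on them. Almost surely, $x_j/j\to1/s_0$ as $|j|\to\infty$ and $y_k/k\to1/\mu_0$ as $|k|\to\infty$. Let $H_t^k$ count the true copies of version $k$ at time $t$, and let $I_t^k$ count the nodes with a newer version. Then $S_n=\sum_kH_L^k$. The spread from each source transmission is dominated by a Yule process, so
\begin{equation}\label{eq:first}
\E[H_t^k]\le e^{qt}\sum_{y_k\le x_j<y_{k+1}}e^{-qx_j},\qquad
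\E[I_t^k]\le e^t\sum_{x_j\ge y_{k+1}}e^{-x_j}.
\end{equation}
Put $h_t^k=e^{-qt}H_t^k$ and $i_t^k=e^{-t}I_t^k$.

\emph{Step 1: early growth.} Fix $m$ and $t_0>y_{m+1}$. There are finitely many source transmissions in $[y_{-m},t_0]$. From each of them, follow all chains of gossip transmissions up to time $t_0$. The total number of transmissions involved is tight in $n$. With probability tending to one, they therefore all have distinct receivers, and the resulting families converge to independent Yule populations with mutations.

Nodes outside these families hold versions older than $-m$ and cannot affect them. Hence $(h_{t_0}^k,i_{t_0}^k)_{|k|\le m}$ converges in distribution to $(A_k,Y_k)_{|k|\le m}$, as $n\to\infty$ and then $t_0\to\infty$.

\emph{Step 2: saturation.} Fix $|k|\le m$ and drop the superscript. Through gossip, $I$ increases at rate $I(n-I)/(n-1)$. The count $H$ increases at rate $qH(n-I-H)/(n-1)$ and decreases at rate $HI/(n-1)$. On $[t_0,L]$ we can thus write
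\[
di=-\alpha i\,dt+d\varepsilon,\qquad dh=-\gamma h\,dt+d\tilde\varepsilon,\qquad
\alpha=\frac{(I-1)^+}{n-1},\qquad\gamma=\frac{q(I+H-1)^++I}{n-1}.
\]
Each of $\varepsilon,\tilde\varepsilon$ starts at zero and is a martingale plus the effect of the source transmissions. That effect is at most $\sum_{x_j>t_0}(e^{-x_j}+e^{-qx_j})$. The gossip jump rates are at most $I$ and $2H$. By \eqref{eq:first}, the two martingales have variances $O(e^{-t_0})$ and $O(e^{-qt_0})$. So $\varepsilon_*=\sup_t(|\varepsilon_t|+|\tilde\varepsilon_t|)$ tends to zero in probability as $t_0\to\infty$, uniformly in $n$.

Let $\Lambda_t=\int_{t_0}^t\alpha$. Since $\alpha,\gamma\ge0$, solving the linear equations and integrating by parts gives
\begin{equation}\label{eq:lin}
\big|i_t-i_{t_0}e^{-\Lambda_t}\big|\le2\varepsilon_*,\qquad
\big|h_L-h_{t_0}e^{-\int_{t_0}^L\gamma}\big|\le2\varepsilon_* .
\end{equation}
We have $0\le i_te^t/n-\alpha_t\le1/n$. Thus $\E[\Lambda_L]=O(1)$ by \eqref{eq:first}, and
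\[
e^{\Lambda_L}=1+\int_{t_0}^L\alpha_te^{\Lambda_t}\,dt
=1+i_{t_0}\Big(1-\frac{e^{t_0}}n\Big)+O\Big(e^{\Lambda_L}\Big(\varepsilon_*+\frac Ln\Big)\Big).
\]
Moreover $0\le\gamma-(1+q)\alpha\le(1+H)/(n-1)$, and the integral of the right side over $[t_0,L]$ has mean $O(n^{-p})$.

It follows from \eqref{eq:lin} that $h_L-h_{t_0}(1+i_{t_0})^{-1-q}$ tends to zero in probability, as $n\to\infty$ and then $t_0\to\infty$. Since $h_L=n^{-q}H_L$, Step 1 yields the joint convergence in distribution
\begin{equation}\label{eq:fdd}
\big(n^{-q}H_L^k\big)_{|k|\le m}\ \Longrightarrow\ \big(A_k(1+Y_k)^{-1-q}\big)_{|k|\le m}.
\end{equation}

\emph{Step 3: the remaining versions.} We show that
\begin{equation}\label{eq:tail}
\sum_{k\in\mathbb Z}\ \sup_{n\ge2}\ n^{-q}\,\E[H_L^k]<\infty .
\end{equation}
By \eqref{eq:first}, every term is finite and the sum over $k\ge0$ converges. To treat $k\to-\infty$, fix $\rho\in(\sqrt q,1)$ and run the backward process $(K,N)$ from time $L$, in the present time unit.

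The process $N$ leaves state $l$ at rate $r_l=l(n-l)/(n-1)\ge1$, and $1/r_l\le1/l+1/(n-l)$. In particular, $\sum_lr_l^{-2}$ is bounded. The hitting time $T_v$ of state $v$ therefore satisfies
\[
\E[e^{\rho T_v}]=\prod_{l<v}\frac1{1-\rho/r_l}\le c\exp\Big(\rho\sum_{l<v}\frac1{r_l}\Big)\le c'n^\rho\Big(\frac n{n-v+1}\Big)^\rho .
\]
Markov's inequality gives
\begin{equation}\label{eq:miss}
\E[1-N_t/n]=\frac1n\sum_{v=1}^n\PP(T_v>t)\le c''(ne^{-t})^\rho .
\end{equation}

Let $x_k'$ be the time of the first source transmission after $y_{k+1}$, and take $k$ so negative that $x_k'<0$. For node $1$ to hold a true copy of version $k$, some transmission of that version must start an honest path to it, and the transmission at $x_k'$ must start no path to it. The destinations of the source are uniform and independent of the gossip clocks. Hence
\[
\E[H_L^k]\le\sum_{y_k\le x_j<y_{k+1}}\E\big[K_{L-x_j}\,(1-N_{L-x_k'}/n)\big]
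\le c\,n^q\sum_{y_k\le x_j<y_{k+1}}e^{-qx_j+\rho^2x_k'} .
\]
The last step uses H\"older's inequality with exponents $1/(1-\rho)$ and $1/\rho$, the bound $\|K_t\|_{1/(1-\rho)}=O(e^{qt})$ from (Y1), the inequality $(1-N/n)^{1/\rho}\le1-N/n$, and \eqref{eq:miss}. As $k\to-\infty$, we have $x_k'/x_j\to1$ uniformly over the indices $j$ in the sum. Since $\rho^2>q$, this proves \eqref{eq:tail}.

By Fatou's lemma, \eqref{eq:fdd} and \eqref{eq:tail} show that $\Xi$ has finite conditional mean, so $\Xi<\infty$. It is clearly positive. They also allow us to let $m\to\infty$ in the sum of the coordinates of \eqref{eq:fdd}. This proves conditional convergence in distribution, and bounded convergence removes the conditioning.
\end{proof}

\section{Analysis of the Dependence on the Rates}

Throughout this section, $p\in(0,1)$, $\lambda_s$ and $\lambda_e$ are fixed, and $\lambda_c$ is given by \eqref{eq:lc}. We first fix $\lambda$ as well and let the network grow. With $a_0=\lambda_s/(q\lambda)$ and $b_0=\lambda_e/(q\lambda)$, define
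\begin{equation}\label{eq:Q}
Q(z)=a_0b_0\,\Gamma(z)^2\,\Gamma(1-z)\,
\frac{\Gamma(a_0+b_0)\,\Gamma(b_0-z)\,\Gamma(q(a_0-z))}{\Gamma(b_0)\,\Gamma(qa_0)\,\Gamma(a_0+b_0+1-z)} .
\end{equation}

\begin{corollary}\label{cor:phase}
Fix $p\in(0,1)$ and all three rates. Let $\theta=\min\{1,a_0,b_0\}=\min\{1,\lambda_c/\lambda\}$, and let $r$ be the number of entries of $(1,a_0,b_0)$ equal to $\theta$. Then
\[
F\sim\frac{\kappa}{(r-1)!}\,(p\log n)^{r-1}\,n^{-p\theta},\qquad
\kappa=\lim_{z\uparrow\theta}(\theta-z)^rQ(z)\in(0,\infty).
\]
In particular, if $\lambda<\lambda_c$, then $F\sim C(\lambda)n^{-p}$, where
\begin{equation}\label{eq:C}
C(\lambda)=\frac{\lambda_s}{q\lambda}\cdot\frac{\lambda_e}{\lambda_e-q\lambda}\cdot\frac{\Gamma(\lambda_s/\lambda-q)}{\Gamma(\lambda_s/\lambda)} .
\end{equation}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:mean} gives $F\sim\Phi$. Fix $0<c<\theta$. We insert the Mellin inversion formula
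\[
\log(1+x)=\frac1{2\pi\mathrm i}\int_{\Re z=c}\frac{\pi x^z}{z\sin\pi z}\,dz
\]
into \eqref{eq:Phi}, and use the moments
\[
\E[\xi^z]=\Gamma(1+z),\qquad
\E[B^{-z}]=\frac{\Gamma(b-z)\Gamma(a+b+1)}{\Gamma(b)\Gamma(a+b+1-z)},\qquad
\E[G^{-qz}]=\frac{\Gamma(q(a-z))}{\Gamma(qa)} .
\]
The integrand becomes $n^{-pz}$ times \eqref{eq:Q}, with $(a,b)=(1-1/n)(a_0,b_0)$ in place of $(a_0,b_0)$. By Stirling's formula, \eqref{eq:Q} and its derivatives in the two parameters decay exponentially as $|\Im z|\to\infty$, locally uniformly in $\Re z$ and the parameters. Hence
\[
\Phi=\frac1{2\pi\mathrm i}\int_{\Re z=c}Q(z)\,n^{-pz}\,dz+O(1/n).
\]
The first pole of $Q$ to the right of the contour is at $\theta$ and has order $r$. Move the contour to $\Re z=\theta+\eta$, with $\eta>0$ so small that no other pole is reached. The pole contributes the stated main term, up to lower powers of $\log n$, and the remaining integral is $O(n^{-p(\theta+\eta)})$. If $a_0,b_0>1$, the constant reduces to \eqref{eq:C}.
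\end{proof}

Thus the gossip rate has no effect on the exponent of $F$ until the honest gossip rate $q\lambda$ exceeds the smaller of the two source rates. Next, we minimize $F$ over all gossip rates, including rates that depend on $n$. Let $\psi=\Gamma'/\Gamma$.

\begin{corollary}\label{cor:worst}
Fix $p\in(0,1)$ and $\lambda_s,\lambda_e>0$. The equation
\begin{equation}\label{eq:root}
\frac{q\lambda}{\lambda_e-q\lambda}+\frac{\lambda_s}\lambda\Big[\psi\Big(\frac{\lambda_s}\lambda\Big)-\psi\Big(\frac{\lambda_s}\lambda-q\Big)\Big]=1
\end{equation}
has a unique root $\lambda^*$ in $(0,\lambda_c)$. The function $C$ decreases strictly on $(0,\lambda^*]$ and increases strictly on $[\lambda^*,\lambda_c)$. Moreover,
\[
\inf_{\lambda>0}F\sim C(\lambda^*)\,n^{-p},
\]
and every sequence of gossip rates that attains the infimum up to a factor $1+o(1)$ converges to $\lambda^*$.
\end{corollary}

\begin{proof}
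The left side of \eqref{eq:root} equals $1+\lambda C'(\lambda)/C(\lambda)$. For $x>q$, the integral formula for $\psi$ gives
\[
x[\psi(x)-\psi(x-q)]=\E[f(\xi/x)],\qquad f(t)=\frac{e^{qt}-1}t\cdot\frac t{1-e^{-t}} .
\]
Both factors of $f$ are strictly increasing, and $f(0+)=q$. So the left side of \eqref{eq:root} increases strictly from $q<1$ to $\infty$ on $(0,\lambda_c)$. This proves the claims about $\lambda^*$ and $C$.

Put $C=\infty$ on $\{0\}\cup[\lambda_c,\infty]$. Corollary~\ref{cor:phase} at $\lambda^*$ gives the upper bound on the infimum. By compactness, it remains to show that $\lambda_n\to\lambda\in[0,\infty]$ implies $\liminf n^pF\ge C(\lambda)$, where $F$ is evaluated at gossip rate $\lambda_n$.

If $0<\lambda<\infty$, then $F\sim\Phi$. By Fatou's lemma, $\liminf n^p\Phi$ is at least $\frac{ab}{a+b}\E[B^{-1}]\E[G^{-q}]$ evaluated at the limiting parameters. This equals $C(\lambda)$, including when it is infinite.

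If $\lambda=0$, then $s\to\infty$. Along indices with $\sigma>(\log n)^{-1/2}$, \eqref{eq:triv} gives $n^pF\to\infty$. Along the other indices, Theorem~\ref{thm:mean}, \eqref{eq:low} and \eqref{eq:Philow} bound $n^pF$ below by a constant multiple of $s(1+s)^{-q}$, which tends to infinity.

If $\lambda=\infty$, then $F\sim\Phi$, $a\to0$, and $b/(a+b)$ is constant. For $s\le1$ and $y\ge1$, the gamma density gives $\PP(G^{-q}>y)\ge y^{-a}/e$. Using $B\le1$ and restricting to $\xi\ge1$, we obtain
\[
\Phi\ge\frac{ab}{e(a+b)}\int_{n^p}^\infty\PP(G^{-q}>y)\,\frac{dy}y\ge\frac b{e^2(a+b)}\,n^{-pa}.
\]
Again $n^pF\to\infty$.
\end{proof}

For the values $p=0.9$ and $\lambda_s=\lambda_e=1$ used in \cite{KU}, we find $\lambda_c=10$ and $\lambda^*\approx3.25$. These numbers describe the limit $n\to\infty$. We do not give a rate of convergence in Theorem~\ref{thm:mean}, and small networks are still best evaluated by the recursion of \cite{KU}.

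Finally, we compare the mean of $S_n$ with its typical value for fixed $\lambda$. Take $D$ and $G$ as in \eqref{eq:aux}, with parameters $\mu_0$ and $s_0$. In \eqref{eq:Xi}, versions end at rate $\mu_0$. For a version that ends at time $y$ and lasts for time $D$, the variable $A_k$ has mean $a_0e^{-qy}(e^{qD}-1)$. The variable $Y_k$ is independent of it, with Laplace transform
\[
\E[e^{-uY_k}]=\exp\Big(-s_0\int_y^\infty\ell(ue^{-x})\,dx\Big)=(1+ue^{-y})^{-s_0}.
\]
So $Y_k$ has the law of $e^{-y}G$, a classical representation of the gamma distribution (see \cite{PY}). Integrating over $y$ gives
\[
\E[\Xi]=a_0b_0\,\E[e^{qD}-1]\,\E[G^{-q}]=
\begin{cases}
C(\lambda), & \lambda<\lambda_c,\\
\infty, & \lambda\ge\lambda_c.
\end{cases}
\]
Below $\lambda_c$, the mean of $S_n/n^{1-p}$ therefore converges to the mean of its limit law. At and above $\lambda_c$, Corollary~\ref{cor:phase} and Theorem~\ref{thm:law} show that $S_n/\E[S_n]\to0$ in probability. The gain in the order of $F$ from a large fixed gossip rate comes entirely from rare states of the network, and the typical number of truthful nodes remains of order $n^{1-p}$.

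\end{document}
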